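# Approximability of Power Allocation with Impedance Loads in Meshed Networks: A Threshold and an Optimal Ratio for DC, and Hardness for AC

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the problem of switching on a most valuable subset of $n$ impedance loads in an electric network without overloading a line. Khonji, Chau and Elbassioni showed that no bi-criteria approximation exists once the network contains a cycle. We describe the approximability of DC (resistive) networks of arbitrary topology by two parameters. The *headroom* $B$ is the smallest line capacity divided by the largest demand. The *voltage level* $v$ is the lowest per-unit voltage when all loads are on. We give a deterministic polynomial-time algorithm that violates no capacity and has ratio $v(1-O(\log n/B))$. Unless P=NP, this is tight in both parameters. For fixed $v<1$, ratio $v+\epsilon$ is impossible even with headroom $n^{1-\epsilon}$. With headroom $(\epsilon/800)\log n$, even ratio $n^{-1+\epsilon}$ is impossible. AC networks behave differently. If the loads and the lines have different phase angles, polynomial-factor hardness persists up to headroom $n^{1-\epsilon}$. If the lines have two phase angles, no approximation exists even with exponential headroom.

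**Keywords**—Approximation Algorithms, Meshed Electric Networks, Inelastic Demands, Discrepancy, Hardness Results.

## I. INTRODUCTION

A grid operator who cannot supply every customer has to decide whom to serve. Many loads are inelastic, meaning that they are either on or off, so the decision is combinatorial. It becomes much harder when the grid is meshed. The operator does not choose the routes of the currents, which are fixed by Kirchhoff's laws. Moreover, the currents of two customers may cancel on a line, so disconnecting a customer can cause an overload.

Khonji, Chau and Elbassioni [14] formalized this problem under the name NKP. They proved that, unless P=NP, it has no bi-criteria approximation, even in DC networks, and they suggested that positive results would need a restricted topology. Their reduction uses a bridge circuit in which one line has a capacity far below any single demand. It therefore says nothing about grids in which individual customers are small compared with the lines.

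In this paper we leave the topology unrestricted and show that two physical parameters govern the DC problem. One is the headroom $B$, the ratio of the smallest capacity to the largest demand. The other is the voltage level $v$, the lowest voltage when all loads are on and the generator is at voltage 1. Fix $v,\epsilon\in(0,1)$ and assume P≠NP. On instances with voltage level at least $v$ and headroom at least $B$, the picture is as follows.

| Headroom | Best polynomial-time ratio | Source |
|---|---|---|
| $1\le B\le \frac{\epsilon}{800}\log n$ | between $1/n$ and $n^{-1+\epsilon}$ | Theorem 5.1 |
| $B=\omega(\log n)$ and $B\le n^{1-\epsilon}$ | $v-o(1)$, and no constant above $v$ | Theorems 4.1 and 5.4 |
| $B\ge n$ | $1$ | serve every user |

Thus the problem passes from essentially inapproximable to approximable at $B=\Theta(\log n)$. Above this threshold, if voltages can sag to 95% of nominal, then asymptotically 95% of the optimal utility can be guaranteed, and no more.

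The algorithm works with load currents instead of switch positions, because in these coordinates the fractional states form a polytope. It then rounds the users while holding the voltages at a few nodes fixed. These nodes are chosen by an election in which the voters are random walks. The lower bound on the threshold uses a circuit that forces a large group of unit loads to be nearly all on or nearly all off.

We also show that the DC assumption is essential. A second phase angle, whether in the loads or in the lines, destroys the logarithmic threshold (Theorems 6.1 and 6.2). All results concern impedance loads, as in [14], and not constant-power loads.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV gives the algorithm. Secs. V and VI prove the hardness results for DC and AC networks, and Sec. VII concludes.

## II. RELATED WORK

Allocation under a single apparent-power constraint is the complex-demand knapsack problem of Yu and Chau [20], studied further in [5], [14]. For networks, Khonji, Chau and Elbassioni [15] extended the hardness of [14] to constant-power loads and gave an approximation algorithm for a simplified model on trees. They later obtained a PTAS for trees with a constant number of lines, under angle assumptions [16]. Karapetyan et al. [13] treated paths. We know of no published approximation guarantee for NKP on networks with cycles. Hardness of continuous AC feasibility is studied in [2].

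When routes can be chosen, a single-source flow can be made unsplittable with an overload of one demand [7]. For packing constraints with nonnegative coefficients, randomized rounding works with logarithmic headroom [19]. Neither result applies here. Routes cannot be chosen, and independent rounding can put a current of order $\sqrt n$ on a line whose fractional current is zero.

Our proofs borrow the following ideas.

- Halving the number of fractional variables by linear algebra goes back to Beck and Fiala [1], in the form used by Bohus [3] for permutations.
- Jiang, Munagala and Wang [12] proved that approximately stable committees exist, by rounding the stable lotteries of Cheng et al. [6]; see also [4]. Up to the constant, the existence statement in Lemma 4.2 is their theorem applied to random walks. We follow their outline and use the Markov property to obtain a deterministic algorithm for this implicit electorate.
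- Newman, Neiman and Nikolov [18] proved that three permutations can have discrepancy $\Omega(\log n)$. Lemma 5.2 is a version that holds over a wide range of densities. Its binary-tree argument follows an example of Pálvölgyi, described in [17].
- Theorem 6.2 uses the classical fact that passive circuits with two kinds of elements can have gain above one [9].

## III. PROBLEM DEFINITIONS AND NOTATIONS

### A. Networked Model

The network is a connected graph $G=(N,E)$, possibly with parallel lines. A generator node $s$ has voltage $V_s=1$. Each line $e=(a,b)$ has an admittance $y_e$ and a capacity $C_e$. Each user $k\in\{1,\dots,n\}$ has a node $s_k\ne s$, a utility $u_k\ge0$, and an impedance $Z_k$ that is connected to ground when she is served. Her *demand* $d_k\triangleq1/Z_k$ is the current she draws at voltage 1. The problem is

$$\text{(NKP)}\qquad \max_{x\in\{0,1\}^n}\ u(x)\triangleq\sum_k u_kx_k$$

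subject to

$$i_k=x_kd_kV_{s_k}\quad\text{for all }k, \tag{1}$$

$$I_{(a,b)}=y_{(a,b)}(V_a-V_b)\quad\text{for all }(a,b)\in E, \tag{2}$$

$$\sum_{a:(a,b)\in E}I_{(a,b)}=\sum_{k:s_k=b}i_k\quad\text{for all }b\ne s, \tag{3}$$

$$|I_e|\le C_e\quad\text{for all }e\in E. \tag{4}$$

This is the switched-impedance model in which the proof of [14, Theorem 5.1] is carried out. All data have rational real and imaginary parts. All $y_e$ and $d_k$ have positive real part, so $x$ determines the voltages uniquely. An instance is *DC* if all $y_e$ and $d_k$ are real.

### B. Headroom and Voltage Level

Let $d_{\max}\triangleq\max_k|d_k|$. The *headroom* is $B\triangleq\min_eC_e/d_{\max}$. The *voltage level* $v$ of a DC instance is the smallest nodal voltage when all users are served. Logarithms are to base 2.

We use two standard facts [8].

**(F1)** Suppose the line admittances are real. If a unit current is drawn at one node and supplied by nodes held at a common voltage, then no line carries more than 1, because the flow is acyclic. By superposition, changing the drawn currents by $\Delta i_k\in\mathbb C$ changes each line current by at most $\sum_k|\Delta i_k|$.

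**(F2)** In a DC instance, for any $x\in[0,1]^n$, the voltage $V_a$ is the probability that the conductance-weighted random walk from $a$ reaches $s$ before the ground. Hence voltages are nonincreasing in $x$, and $0<v\le V_a\le1$.

In particular, for DC instances, serving only the most valuable user is feasible when $B\ge1$, and serving all users is feasible when $B\ge n$.

### C. Approximation Algorithms

**Definition 3.1:** Let OPT be the optimal value of NKP. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns $\hat x\in\{0,1\}^n$ with $u(\hat x)\ge\alpha\cdot\mathrm{OPT}$, such that the currents given by (1)–(3) satisfy $|I_e|\le\beta C_e$ on every line.

## IV. APPROXIMATION OF POWER ALLOCATION IN DC NETWORKS

*Theorem 4.1:* Let $\Lambda\triangleq156(1+\log n)$. DC instances of arbitrary topology admit

- a deterministic $(v,\,1+\Lambda/B)$-approximation, and
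- a deterministic $(v(1-\Lambda/B),\,1)$-approximation when $B>\Lambda$.

We first prove a lemma on random walks and then use it for rounding.

### A. Intercepting Random Walks

Consider a connected network with positive conductances. The random walk on it chooses lines in proportion to their conductances and stops at $s$. Let $T_a$ be the time of its first visit to node $a$, with $T_a=\infty$ if there is none. For a set $K$, let $T_K$ be the time of its first visit to $K\cup\{s\}$. Time zero counts as a visit.

For a nonnegative measure $\mu$ on $N$ with total mass $|\mu|$, put $\Pr_\mu\triangleq\sum_z\mu(z)\Pr_z$, where $\Pr_z$ refers to the walk started at $z$. Define

$$\pi_\mu(a,K)\triangleq\Pr\nolimits_\mu[T_a<T_K].$$

This quantity can be computed by solving a linear system.

*Lemma 4.2:* Given $\mu$ and $\theta>0$, one can find $K\subseteq N$ with $|K|\le39|\mu|/\theta$ such that $\pi_\mu(a,K)\le\theta$ for every node $a$. The algorithm is deterministic, and its running time is polynomial in the input size and $|\mu|/\theta$.

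*Proof:* In Steps 1–3 we normalize $|\mu|=1$ and fix an integer $q\ge1$.

*Step 1. For every distribution $p$ on $N$, we can find $K$ with $|K|\le q$ and $f(K)\triangleq\sum_ap_a\pi_\mu(a,K)\le2/q$.*

For a trajectory, let $A=\{a_1,\dots,a_m\}$ be the nodes visited before $T_K$, in order of first visit. Then $f(K)=\mathbb E[p(A)]$. Adding $a_j$ to $K$ removes $a_j,\dots,a_m$ from $A$. So adding a node drawn from $p$ decreases $p(A)$ in expectation by

$$\sum_jp_{a_j}\sum_{l\ge j}p_{a_l}\ge p(A)^2/2.$$

By Jensen's inequality, some node decreases $f$ by at least $f^2/2$. This either makes $f$ zero or increases $1/f$ by at least $1/2$. Hence $q$ greedy additions suffice.

*Step 2. We can find sets $K_1,\dots,K_J$ of size at most $q$ with*

$$\frac1J\sum_{j}\pi_\mu(a,K_j)\le\frac3q\quad\text{for all }a. \tag{5}$$

Give every node weight 1. In round $j$, obtain $K_j$ from Step 1 with $p$ proportional to the weights. Then multiply the weight of each node $a$ by $1+\pi_\mu(a,K_j)$. The total weight grows by a factor of at most $e^{2/q}$ per round. Since $1+t\ge2^t$ on $[0,1]$,

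$$\sum_j\pi_\mu(a,K_j)\le\log|N|+(2J/q)\log e.$$

Taking $J=\lceil10q\log|N|\rceil$ gives (5).

*Step 3. We can find an index $l$ and a measure $\nu$ with $|\nu|\le1/2$ such that, for all $a$ and $K'$,*

$$\pi_\mu(a,K_l\cup K')\le3/q+\pi_\nu(a,K'). \tag{6}$$

Define

$$\nu_l(z)\triangleq\frac1J\sum_j\Pr\nolimits_\mu[T_{K_j}<T_{K_l}\text{ and the walk is at }z\text{ at time }T_{K_j}].$$

The events $T_{K_j}<T_{K_l}$ and $T_{K_l}<T_{K_j}$ are disjoint, so the average of $|\nu_l|$ over $l$ is at most $1/2$. Choose $l$ with $|\nu_l|\le1/2$ and set $\nu=\nu_l$.

Fix $j$ and suppose that $T_a<T_{K_l\cup K'}$. One possibility is that $T_a<T_{K_j}$. Otherwise $T_{K_j}<T_{K_l}$, and the walk continued from time $T_{K_j}$ reaches $a$ before $K'\cup\{s\}$. Apply the strong Markov property to the second case, average over $j$, and use (5). This gives (6).

*Step 4. Recursion.* Let $r=|\mu|/\theta$. If $r\le1$, return the empty set. Otherwise run Steps 1–3 with $q=\lceil12r\rceil\le13r$, so that $3|\mu|/q\le\theta/4$. Undo the normalization and recurse on $\nu$ with tolerance $3\theta/4$ to obtain $K'$. Return $K_l\cup K'$.

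By (6), this set meets the tolerance $\theta$. The new value of $r$ is at most $2r/3$, so the total size is at most $13r\sum_{t\ge0}(2/3)^t=39r$.

All the probabilities come from linear systems in the conductances. Each weight update and each passage from $\mu$ to $\nu$ adds polynomially many bits. Hence the running time is polynomial. ■

### B. Rounding the Load Currents

Regard the load currents $i\in\mathbb R^n$ as the variables. By (2) and (3), each line current $I_e(i)$ is linear in $i$ and each voltage $V_a(i)$ is affine in $i$. Define

$$P\triangleq\{i:\ 0\le i_k\le d_kV_{s_k}(i)\text{ for all }k\},\qquad \Phi(i)\triangleq\sum_k u_ki_k/d_k.$$

Every $i\in P$ satisfies (1) for some $x\in[0,1]^n$. By (F2), all voltages on $P$ lie in $[v,1]$. Thus $P$ is a polytope on which $0\le i_k\le d_{\max}$, and the two inequalities of a user are never tight together.

Call user $k$ *off* if $i_k=0$, *on* if $i_k=d_kV_{s_k}(i)$, and *undecided* otherwise. A point with no undecided users is exactly the physical state of an allocation $x\in\{0,1\}^n$. At such a point $\Phi(i)=\sum_ku_kx_kV_{s_k}$, and therefore

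$$v\cdot u(x)\le\Phi(i)\le u(x). \tag{7}$$

*Lemma 4.3:* Given $i\in P$ with $f\ge1$ undecided users, one can find in polynomial time a point $i'\in P$ with at most $f/2$ undecided users, with $\Phi(i')\ge\Phi(i)$, and with $|I_e(i')-I_e(i)|\le156\,d_{\max}$ on every line.

*Proof:* Let $F$ be the set of undecided users. Form a network $G'$ by adding to $G$, for each user $k$ who is on, a line of conductance $d_k$ from $s_k$ to $s$. Let $\mu(z)$ be the number of undecided users at $z$. Apply Lemma 4.2 in $G'$ with $\theta=78$ to obtain $K$ with $|K|\le f/2$.

Let $P'$ consist of the points of $P$ at which all users who are on stay on, all users who are off stay off, and the voltages on $K$ are the same as at $i$. This is a polytope containing $i$. Let $i'$ be a vertex of $P'$ that maximizes $\Phi$.

At a vertex, $n$ linearly independent constraints are tight. At most $|K|$ of them come from $K$, and each user contributes at most one. So at most $|K|\le f/2$ users are undecided at $i'$.

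It remains to bound the change in the currents. Put $\Delta i=i'-i$ and $w=V(i)-V(i')$. A user who is on at $i$ has $\Delta i_k=-d_kw_{s_k}$. Substituting this in (2) and (3) gives

$$(L'w)(z)=\sum_{k\in F:\,s_k=z}\Delta i_k\qquad(z\ne s),$$

where $L'$ is the Laplacian of $G'$. Also, $w=0$ on $K\cup\{s\}$.

Let $g$ be the inverse of the submatrix of $L'$ indexed by the nodes outside $K\cup\{s\}$, extended by zeros. Then $w=\sum_{k\in F}\Delta i_k\,g(\cdot,s_k)$. For a line $e=(a,b)$ of $G$,

$$|I_e(i')-I_e(i)|=\Big|\sum_{k\in F}\Delta i_k\,\varphi(s_k)\Big|,\qquad \varphi(z)\triangleq y_e\big(g(a,z)-g(b,z)\big).$$

By (F1) applied in $G'$, we have $|\varphi|\le1$. Since $g$ is symmetric, $\varphi$ vanishes on $K\cup\{s\}$ and is harmonic outside $K\cup\{s,a,b\}$. Stopping the walk on the latter set yields

$$|\varphi(z)|\le\Pr\nolimits_z[T_a<T_K]+\Pr\nolimits_z[T_b<T_K].$$

As $|\Delta i_k|\le d_{\max}$, the change on $e$ is at most $d_{\max}(\pi_\mu(a,K)+\pi_\mu(b,K))\le156\,d_{\max}$. ■

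*Proof of Theorem 4.1:* Maximize $\Phi$ over $P$ subject to (4). This is a linear program. By (7), its optimal solution $i^*$ has $\Phi(i^*)\ge v\cdot\mathrm{OPT}$.

For $\lambda\in[0,1]$, the point $\lambda i^*$ lies in $P$, because $P$ is convex and contains $0$. Starting from this point, apply Lemma 4.3 until no user is undecided. This takes at most $1+\log n$ rounds. The previous point enters each linear program only through the right-hand side, so encoding lengths remain polynomial.

By (7), the resulting allocation has utility at least $\lambda v\cdot\mathrm{OPT}$. Its currents satisfy

$$|I_e|\le\lambda C_e+\Lambda d_{\max}\le(\lambda+\Lambda/B)\,C_e.$$

Take $\lambda=1$ for the first claim and $\lambda=1-\Lambda/B$ for the second. ■

### Discussion

The algorithm can also enforce a voltage limit $V_a\ge v_0$ at every node. Let $R_a$ be the effective resistance between $a$ and $s$ in $G$. Since $g(a,z)=g(a,a)\Pr_z[T_a<T_K]$ and $g(a,a)\le R_a$, one round changes $V_a$ by at most $78\,d_{\max}R_a$.

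Suppose that $B>\Lambda$ and $1-v_0\ge Bd_{\max}R_a$ for all $a$. After adding the voltage limits to the initial linear program, the same proof gives ratio $v_0(1-\Lambda/B)$ with no violation of either kind of limit. This holds whatever the voltages are when all loads are on.

## V. HARDNESS OF POWER ALLOCATION IN DC NETWORKS

We now show that neither the logarithm nor the factor $v$ in Theorem 4.1 can be improved.

### A. Below Logarithmic Headroom

*Theorem 5.1:* Fix $\epsilon\in(0,1)$. Let $B(n),\beta(n)\ge1$ be computable in polynomial time, with $\beta(n)B(n)\le\frac{\epsilon}{800}\log n$ for large $n$. Unless P=NP, there is no $(n^{-1+\epsilon},\beta)$-approximation for DC instances with headroom at least $B(n)$. This holds even if all demands and utilities equal 1 and $v\ge1-1/n$.

We need a combinatorial gadget and a circuit that implements it.

*Lemma 5.2:* Let $h,J\ge1$ and $U=(2^h-1)(2^{J+1}-1)$. There are three explicit orderings of $U$ users with the following property. If $x\in\{0,1\}^U$ has mean $\rho\in[2^{-J},1-2^{-J}]$, then some prefix $Q$ of one of the orderings satisfies $|\sum_{k\in Q}(x_k-\rho)|\ge h/12$.

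*Proof:* For $j=0,\dots,J$, take a complete binary tree with $h$ levels and put $2^j$ users at each of its vertices. All three orderings list the trees in increasing order of $j$ and keep the users of a vertex together. Within each tree, they use preorder, inorder and postorder, respectively.

Let $j$ be the least nonnegative integer with $2^j\min(\rho,1-\rho)\ge1/3$. Then $j\le J$, and this product is at most $2/3$. So $2^j\rho$ is at distance at least $1/3$ from the integers. Write $z(Q)=\sum_{k\in Q}(x_k-\rho)$, and identify a vertex with its set of users. Every vertex of tree $j$ then has $|z|\ge1/3$.

Descend from the root of tree $j$, turning left when $z>0$ and right when $z<0$. The $h$-th turn leaves the tree. Let $L$ and $R$ be the sets of vertices at which we turned left and right. Let $A$ consist of the earlier trees and the left subtrees of the vertices in $R$.

Then $A$ is a prefix in postorder, $A\cup R$ is a prefix in inorder, and $A\cup R\cup L$ is a prefix in preorder. Moreover,

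$$z(A\cup R\cup L)-2z(A\cup R)+z(A)=z(L)-z(R)\ge h/3.$$

So one of the three prefixes has $|z|\ge h/12$. ■

A *rail network* consists of $s$, some *terminals* at which currents are drawn, and some disjoint paths called *rails*. Its resistances depend on parameters $\sigma,\eta>0$:

- each terminal is joined to $D$ rail nodes by *links* of resistance $\sigma$;
- each rail node is joined to $s$ by a *feeder* of resistance $\sigma\eta$;
- consecutive nodes of a rail are joined by *rail lines* of resistance $\sigma\eta^2$.

*Lemma 5.3:* Let the terminals draw complex currents whose moduli sum to at most $M$. Suppose that there are at most $M$ links, that each rail has at most $M$ nodes, and that $\eta=1/(100M^3)$. On a given rail, let $a_t$ be the total current drawn by the terminals linked to its $t$-th node, and let $\bar a$ be the mean of the $a_t$. Then the current from node $t+1$ to node $t$ is within $1/20$ of

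$$\frac1D\sum_{t'\le t}(a_{t'}-\bar a).$$

*Proof:* The currents do not depend on $\sigma$, so take $\sigma=1$. By (F1), every line carries at most $M$. Hence every rail node has voltage within $\eta M$ of 1. Each link therefore carries a $1/D$ share of its terminal's current, up to an error of $2\eta M$.

Voltages along one rail differ by at most $\eta^2M^2$. So each feeder current is within $\eta M^2$ of the mean feeder current of that rail. This mean equals the mean outflow of the rail's nodes through their links.

The current from node $t+1$ to node $t$ is the link outflow minus the feeder inflow of the first $t$ nodes. The total error is at most $4\eta M^2+\eta M^3\le1/20$. ■

*Proof of Theorem 5.1:* We reduce from the NP-complete problem Exact Cover by 3-Sets (X3C) [10]. It asks whether a family of triples has a subfamily that covers each element exactly once. We may assume that every element lies in some triple. Add three new elements and one *anchor* triple consisting of them, which does not change the answer. Let $m$ be the resulting number of triples.

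Let $h=\max(h_0,\lceil\log m\rceil)$ for a sufficiently large constant $h_0\ge100$. Let $J=\lceil4h/\epsilon\rceil$ and $t=h/100\ge1$. For each triple, create a *block* of $U$ users as in Lemma 5.2, with unit demands and utilities. Then $n=mU\le2^{2h+J+1}$, which is polynomial in $m$. Also $\log n\le8h/\epsilon$, so $\beta B\le t$.

Build a rail network with one terminal per user. Each block gets three rails of $U$ nodes, to which its users are linked in the three orderings. One further rail has a node for each element, and each user is linked to the three elements of her triple. Thus $D=6$, and we take $M=6n$ and $\sigma=1/(40M^2)$. Rail lines have capacity $B$. All other lines have capacity $n$, which is never exceeded.

Every voltage is at least $1-2\sigma M\ge1-1/n$. Hence $\sum_k|i_k-x_k|\le1/20$. By (F1), the formula of Lemma 5.3, evaluated with $x_k$ in place of $i_k$, gives every rail current to within $1/10$.

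Suppose that an exact cover exists, and serve exactly the blocks of its triples. On every rail, all the $a_t$ are then equal. So the allocation is feasible, and $\mathrm{OPT}\ge U$.

Now suppose that there is no exact cover, and let $x$ be an allocation whose rail currents are at most $t$. Every prefix sum in Lemma 5.3 has absolute value at most $6(t+1/10)\le7t<h/12$. By Lemma 5.2, the served fraction $\rho_S$ of each block $S$ is at distance less than $2^{-J}$ from some $b_S\in\{0,1\}$.

On the element rail, the node of element $z$ has $a_z=U\sum_{S\ni z}\rho_S$. Each $a_z-\bar a$ is a difference of two prefix sums, so any two of the $a_z$ differ by at most $28t$. Consequently, any two of the integers $\sum_{S\ni z}b_S$ differ by at most

$$28t/U+2m2^{-J}<1.$$

They are therefore all equal. The anchor shows that their common value is 0 or 1, and the value 1 would give an exact cover. So every $b_S$ is 0, and

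$$u(x)<mU2^{-J}\le U2^{h-J}\le Un^{-1+\epsilon}.$$

The last step uses $(1-\epsilon)(2h+J+1)\le J-h$. An $(n^{-1+\epsilon},\beta)$-approximation would thus decide X3C. ■

### B. Beyond the Voltage Level

*Theorem 5.4:* Fix $v,\epsilon\in(0,1)$. Unless P=NP, there is no $(v+\epsilon,1)$-approximation for DC instances with voltage level at least $v$ and headroom at least $n^{1-\epsilon}$. This holds even if all demands and utilities equal 1.

The idea is that a fully served group depresses its own voltage, and so uses less current per user than a sparsely served group.

*Proof:* Choose a rational $v'\in(v,1)$ and an integer $r\ge3$ with $v'/(1-2/r)<v+\epsilon$. Put $\delta=1/(2r)$. By Håstad [11] and Zuckerman [21], unless P=NP, no polynomial-time algorithm distinguishes $m$-vertex graphs with an independent set of size $T=\lceil m^{1-\delta}\rceil$ from those whose independent sets all have size at most $m^\delta$.

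Given such a graph, consider the constraints

$$\sum_{j\in Q}p_j\le1\ \text{ for every }r\text{-clique }Q,\qquad\sum_{j=1}^mp_j\le T. \tag{8}$$

Let $D\le m^r+1$ be the number of constraints. Put $U=\lceil3mD/v'\rceil^{\lceil1/\epsilon\rceil}$, $n=mU$ and $\gamma=Uv'/(1-v')$. Then $Uv'/D\ge3n^{1-\epsilon}$.

For each vertex $j$, create a node with $U$ users of unit demand and utility. For each constraint, create a node joined to $s$ by a *constraint line* of resistance $\eta$. For each pair of a vertex $j$ and a constraint, add a line of conductance $\gamma/D$ at node $j$. This line leads to the constraint's node if $p_j$ occurs in the constraint, and to $s$ otherwise.

The line of a constraint with right-hand side $b$ has capacity $(Uv'/D)b+1$. All other lines have capacity $n$. The headroom is at least $n^{1-\epsilon}$.

First consider the ideal circuit with $\eta=0$. If $n_j$ users are served at node $j$, then $V_j=\gamma/(\gamma+n_j)\in[v',1]$. Define $p_j=(1-V_j)/(1-v')$. This is 0 when $n_j=0$ and 1 when $n_j=U$. Node $j$ draws the current $Uv'p_j$, split equally over its $D$ lines. So each constraint line carries $Uv'/D$ times the left-hand side of its constraint, and

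$$n_j=\frac{Uv'p_j}{1-(1-v')p_j}. \tag{9}$$

Now take $\eta=\min\{1/(2nm\gamma),\,(v'-v)/n\}$, and keep $p_j$ defined by the ideal circuit. By (F1), the constraint nodes have voltage within $\eta n$ of 1. So each $V_j$ is within $\eta n$ of its ideal value. The voltage level is therefore at least $v$, and the current on each constraint line is within $2\eta nm\gamma\le1$ of its ideal value.

If there is an independent set of size $T$, then serving all users at its vertices is feasible. Hence $\mathrm{OPT}\ge UT$.

In the other case, any feasible allocation satisfies (8) with an additive error of at most $2D/(Uv')<1$. So the vertices with $p_j\ge2/r$ contain no $r$-clique. By the Ramsey bound $R(r,q)\le q^{r-1}$, there are at most $(m^\delta+1)^{r-1}\le2^r\sqrt m=o(T)$ such vertices. Applying (9) to the remaining vertices gives

$$u(x)\le o(UT)+\frac{Uv'(T+1)}{1-2/r}<(v+\epsilon)UT$$

for large $m$. A $(v+\epsilon,1)$-approximation would distinguish the two cases. ■

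Since $v$ may be any positive constant, headroom $n^{1-\epsilon}$ alone does not permit any constant ratio.

## VI. HARDNESS OF POWER ALLOCATION IN AC NETWORKS

Multiplying all $y_e$ and $d_k$ by one complex number of modulus 1 changes no current magnitude. So an AC instance with a single phase angle is electrically a DC instance. We show that a second angle changes the answer, whether it occurs in the loads or in the lines.

*Theorem 6.1:* Fix $\epsilon\in(0,1)$, a rational $\kappa\in(0,1/2]$, and a non-real demand $d$ with $|d|\le1$. Unless P=NP, there is no $(n^{-\epsilon/3},1)$-approximation for instances with real line admittances, all demands equal to $d$, and headroom at least $n^{1-\epsilon}$. This holds even if all voltages are within $2\kappa$ of 1 under every allocation.

*Proof:* Take an X3C instance with $m$ triples, including an anchor $S_0$ as before. We may assume that $m$ is large. Put $U=m^{\lceil20/\epsilon\rceil}$ and $n=mU$.

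Build a rail network with a single rail, whose nodes are the elements. Each triple $S$ is a terminal that holds $U$ users of unit utility and is linked to its three elements. Take $M=3n$ and $\sigma=3\kappa/U$. Rail lines have capacity $C=\lceil n^{1-\epsilon}\rceil$, and all other lines have capacity $2n$.

Let $\rho_S$ be the served fraction at $S$, and let $W_S$ be the mean voltage of its three rail nodes. Terminal $S$ has voltage $W_S/(1+\kappa\rho_Sd)$. It therefore draws the current $i_S=Udf_SW_S$, where

$$f_S\triangleq\frac{\rho_S}{1+\kappa\rho_Sd}.$$

Since $\mathrm{Re}\,d>0$ and $|\kappa d|\le1/2$, each nonzero $f_S$ has argument between $-\pi/6$ and $\pi/6$. For all $S,S'$ we have

$$\tfrac23\rho_S\le|f_S|\le1,\qquad \mathrm{Re}(f_S\overline{f_{S'}})\ge\tfrac12|f_S||f_{S'}|,\qquad \mathrm{Im}f_S=-\kappa\,\mathrm{Im}(d)\,|f_S|^2. \tag{10}$$

Let $\Sigma=\sum_S|i_S|$. By (F1), all rail voltages are within $\sigma\eta\Sigma$ of 1. Thus $\Sigma\le n(1+\sigma\eta\Sigma)$, which gives $\Sigma\le2n$. It follows that all voltages are within $2\kappa$ of 1, and that $\sum_S|i_S-Udf_S|\le1/20$. Hence Lemma 5.3, evaluated with the currents $Udf_S$, gives every rail current to within $1/10$.

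If an exact cover exists, then serving all users of its triples is feasible. So $\mathrm{OPT}\ge U$.

Conversely, consider any feasible allocation. Its prefix sums have modulus at most $4C$. Comparing an element $z$ with an element of the anchor gives

$$\Big|\sum_{S\ni z}f_S-f_{S_0}\Big|\le\xi\triangleq\frac{16C}{U|d|}=O(mn^{-\epsilon}), \tag{11}$$

and $\xi\le1$ for large $m$. Put $\tau=\kappa|\mathrm{Im}\,d|$. Taking moduli and imaginary parts in (11), and using (10), we obtain

$$\Big|\sum_{S\ni z}f_S\Big|^2\le|f_{S_0}|^2+3\xi,\qquad\sum_{S\ni z}|f_S|^2\ge|f_{S_0}|^2-\xi/\tau.$$

Subtract the second inequality from the first and use (10) again. Any two distinct triples that share an element then satisfy $|f_S||f_{S'}|\le c\xi$, where $c=3+1/\tau$.

Suppose that $|f_{S_0}|>2m\sqrt{c\xi}$, and call $S$ *heavy* if $|f_S|\ge|f_{S_0}|/(2m)$. By (11), each element lies in a heavy triple. By the product bound, it lies in only one. So the heavy triples form an exact cover.

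If there is no exact cover, it follows that $|f_{S_0}|=O(m\sqrt\xi)$. By (10) and (11), every $\rho_S$ is then $O(m\sqrt\xi)$. The utility is $O(m^{5/2}n^{-\epsilon/2})\,U$, which is below $n^{-\epsilon/3}U$ for large $m$. ■

*Theorem 6.2:* Fix admittances $y',y''$ whose ratio is not real, and a polynomial $q$ with nonnegative integer coefficients. Consider instances with real demands and headroom at least $2^{q(n)}$, in which every line admittance is a positive multiple of $y'$ or $y''$. Unless P=NP, they admit no $(\alpha,2^{q(n)})$-approximation for any $\alpha>0$.

*Proof:* We build a passive current amplifier and then apply the subset-sum reduction of [14].

Join node 1 to $s$ by a line $e$ of admittance $y'$. Let $\varphi(z)$ be the current on $e$ when a unit current is drawn at $z$. Let $L$ be the Laplacian with the row and column of $s$ deleted. Since $L$ is symmetric, $L\varphi$ equals $y'$ at node 1 and zero elsewhere. Also $\varphi(s)=0$.

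Add nodes $j=2,3,\dots$, joining node $j$ to some earlier nodes $l$ (possibly including $s$) by admittances $\eta^{j-1}y_{jl}$. After row $j$ is divided by $\eta^{j-1}$, the system is an $O(\eta)$ perturbation of an invertible triangular system, whose solution is

$$\varphi(1)=1,\qquad\varphi(j)=\sum_ly_{jl}\varphi(l)\Big/\sum_ly_{jl}.$$

Call these numbers the *values* of the nodes. For a construction of polynomial size, the inverse of the triangular matrix has norm at most $2^{\mathrm{poly}}$. So an $\eta$ of polynomial bit length attains the values to any exponentially small accuracy.

A new node can take any rational convex combination of existing values. From values $a$ and $b$ it can also take $b+t(a-b)$, where $t=y'/(y'+y'')$ is not real. Repeating this operation $j$ times gives $b+t^j(a-b)$.

Fix $j$ with $\mathrm{Re}(t^j)<0$. With $a=1$, we turn a value $b$ into a value $b'$ satisfying $1-b'=(1-t^j)(1-b)$, where $|1-t^j|>1$. Starting from $b=0$, we thus reach any prescribed modulus $X\ge2$ with $O(\log X)$ nodes.

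From the values $b$ and $0$ we obtain $bt,bt^2,\dots$. Since $t$ is not real, the convex hull of a constant number of its powers contains a neighborhood of $0$. Hence $O(\log X)$ nodes suffice to create two nodes with values $A$ and $-A$, where $|A|>X$.

Let $w_1,\dots,w_m$ and the target $w_0$ be a subset-sum instance in positive integers. Put $Z=\max_{k\ge0}w_k$, $n=m+1$, $C=2^{q(n)}$ and $X=Z(C^2+1)$. At the node of value $A$, place $m$ users with demands $w_k/Z$ and utility 0. At the node of value $-A$, place a user $0$ with demand $w_0/Z$ and utility 1.

Multiply all line admittances by a common large positive number of polynomial bit length. This leaves $\varphi$ unchanged and brings all voltages exponentially close to 1. For every allocation, the current on $e$ is then within 1 of

$$\frac AZ\Big(\sum_{k=1}^mw_kx_k-w_0x_0\Big).$$

Give $e$ capacity $C$. Give every other line a capacity of polynomial bit length that is at least $C$ and is never exceeded.

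If some subset sums to $w_0$, then $\mathrm{OPT}=1$. Otherwise, every allocation with $x_0=1$ puts more than $C^2$ on $e$. So the approximation returns positive utility exactly on the yes-instances. ■

## VII. CONCLUSION AND FUTURE WORK

For impedance loads in DC networks, cycles do not by themselves prevent approximation. Unless P=NP, a constant ratio at a fixed voltage level becomes possible at headroom $\Theta(\log n)$. From headroom $\omega(\log n)$ up to $n^{1-\epsilon}$, the optimal ratio is the voltage level. In AC networks, a second phase angle removes the logarithmic threshold.

Three questions remain. First, the constants on the two sides of the threshold are far apart, and we have not tried to optimize them. Second, our reductions do not preserve planarity, so constant headroom may suffice in planar networks. Third, our algorithm relies on the condition "user $k$ is on" being linear in the currents. This fails for constant-power loads, and we do not know whether logarithmic headroom suffices for them in DC networks.
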